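# Approximate Implication with a Partly Positive I-Measure: A Threshold at Order n/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implication between conditional independence statements (CIs) relaxes with factor $\lambda$ if the conditional mutual information of its consequent is at most $\lambda$ times the total for its antecedents. Kenig and Suciu proved that, over polymatroids with a nonnegative I-measure, every valid implication relaxes with factor 1. We ask how much of this positivity is needed. Call a polymatroid on $n$ variables *$k$-positive* if its conditional multivariate mutual informations of order at most $k$ are nonnegative. For every $k\ge3$ the valid implications are those valid on 2-tuple relations, so only the factor depends on $k$. First, we show that the worst-case factor has a sharp threshold: it is 1 for $k\ge n/4+3$, and $2^{\Theta(n)}$ for $3\le k\le(1/4-\varepsilon)n$. Second, in terms of the number $m$ of antecedents that are neither functional nor multivalued dependencies, the threshold is $m/2$. When $k/m\to\kappa\in[1-1/\sqrt2,\,1/2]$, the worst-case factor is $2^{(1-H(\kappa)+o(1))m}$, where $H$ is the binary entropy. These exponential lower bounds are for polymatroids. Finally, we show that for large $n$ the factor 1 fails at order $(1/4-\varepsilon)n$ even for entropies of relations.

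## 1 Introduction

| Order $k\ge 3$ | Restriction | Worst-case factor |
|---|---|---|
| any | none | $\le 2^{\min(m,n)}$ (Thm. 4.1) |
| $k\ge n/4+3$ or $k\ge m/2+4$ | none | $1$ (Thm. 5.1) |
| $k\le(1/4-\varepsilon)n$ | $m$ unrestricted | $2^{\Theta(n)}$ (Cor. 6.3) |
| $k/m\to\kappa\in[1-1/\sqrt2,1/2]$ | $n$ unrestricted | $2^{(1-H(\kappa)+o(1))m}$ (Cor. 6.3) |
| $k\le(1/4-\varepsilon)n$ | relations only, $n$ large | $>1$ (Thm. 7.1) |

*Table 1. Relaxation over $k$-positive polymatroids. Here $n$ counts the variables, and $m$ counts the antecedents that are neither FDs nor MVDs.*

Constraints mined from data rarely hold exactly, so one needs to know what inference does to their errors. Information theory provides a common scale. The error of a CI is its conditional mutual information, and the functional and multivalued dependencies (FDs and MVDs) of a relation are special CIs of its empirical distribution [Lee87]. Kenig and Suciu [KS22] asked when a valid implication $\Sigma\Rightarrow\tau$ *relaxes* to an inequality $h(\tau)\le\lambda h(\Sigma)$ between these errors.

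The answer depends on the class of functions $h$. Over all polymatroids, they prove $\lambda\le(2^n)!$. Over entropic functions, they exhibit a valid implication with no finite factor, and Chen [Che26] shows that finite optimal factors can be noncomputable. Small factors are known for special antecedents: Kenig [Ken23] obtains $n/2$ for saturated or marginal CIs, and 1 for the recursive basis of a Bayesian network. For arbitrary antecedents, [KS22] obtains the factor 1 over the cone $\mathcal P_n$ of polymatroids whose I-measure [Yeu91] is nonnegative.

**The Positivity Problem.** Membership in $\mathcal P_n$ requires the conditional multivariate mutual informations of *all* orders to be nonnegative. Shannon's inequalities say this for orders 1 and 2. Order 3 says that conditioning never increases mutual information. Stopping at order $k$ gives a chain of cones from the polymatroids down to $\mathcal P_n$. We ask where in this chain inference stops amplifying errors.

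The cones themselves are classical. They consist of Choquet's $k$-alternating functions [Cho54, BGILS24], and order 3 has been used in submodular optimization [GL20]. To our knowledge, their relaxation factors have not been studied for $2<k<n$.

**Results.** Table 1 gives a summary. Section 4 shows that exact implication is the same at all orders $k\ge3$, and that the factor is at most singly exponential there. Section 5 extends the 1-relaxation of [KS22] from order $n$ to order $n/4+3$. This is a much larger cone, in which all but an exponentially small fraction of the atoms of the I-measure may have arbitrary signs.

Section 6 shows that $1/4$ is the right constant, since below it the factor is exponential. This already happens when the antecedents are FDs and independences between two single variables. In terms of $m$, we find the exact exponent on an interval ending at the threshold. Section 7 shows that the threshold for the factor 1 is the same for actual relations.

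**Two Consequences.** The first consequence concerns exact inference. For distributions in which conditioning never increases mutual information, implication between arbitrary CIs can be tested on 2-tuple relations. This is a variant of a known result on stable independence [NVG10]. The second is that, for the same distributions, implications from FDs and MVDs relax with factor 1. Some assumption of this kind is needed, even when the consequent is an FD (Example 4.3).

## 2 Notation and Preliminaries

Let $\Omega$ be a set of $n$ variables. Juxtaposition of sets denotes union, and logarithms are in base 2.

### 2.1 Polymatroids and Conditional Independence

A *polymatroid* is a monotone submodular function $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. Polymatroids form the cone $\Gamma_n$. The *entropy of a relation* is the entropy function of the uniform distribution on its tuples.

A *CI* is a triple $\sigma=(A;B|C)$ of subsets of $\Omega$, not necessarily disjoint. We put
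$$h(\sigma)=h(AC)+h(BC)-h(ABC)-h(C),\qquad h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma).$$
The CI is a *conditional* (an FD), written $C\to A$, if $A=B$. It is *saturated* (an MVD) if $ABC=\Omega$. We call it *embedded* if it is neither. In case distinctions, a saturated conditional is treated as a conditional.

For disjoint $Y,W$ with $Y\neq\emptyset$, the *conditional multivariate mutual information* of order $|Y|$ is
$$I_h(Y|W)=-\sum_{V\subseteq Y}(-1)^{|V|}h(WV).$$

### 2.2 Background on the I-Measure

An *atom* is a nonempty set $T\subseteq\Omega$. For $S\subseteq\Omega$, define functions on atoms by $e_S(T)=1$ if $S\cap T\ne\emptyset$, $e_S(T)=0$ otherwise, and $\bar e_S=1-e_S$. Thus $\bar e_S\bar e_{S'}=\bar e_{SS'}$ and $\bar e_\Omega=0$.

For fixed $T$, the map $S\mapsto e_S(T)$ is a *step function*. It is the entropy of a relation with two tuples that differ exactly on $T$. The step functions form a basis of the functions with $h(\emptyset)=0$ [KS22, Section 7]. Hence these functions correspond bijectively to real weights $\mu$ on the atoms, through
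$$h(S)=\mu(e_S),\qquad\text{where }\ \mu(f)=\sum_T\mu(T)f(T).$$
The weights $\mu$ are the *I-measure* of $h$, and $\mathcal P_n$ is the cone where $\mu\ge0$. We write $[T]$ for the unit mass at $T$.

For $\sigma=(A;B|C)$ let $\chi_\sigma=e_Ae_B\bar e_C$, and let $\chi_\Sigma=\sum_{\sigma\in\Sigma}\chi_\sigma$. Expanding the products gives
$$h(\sigma)=\mu(\chi_\sigma),\qquad I_h(Y|W)=\mu\Big(\bar e_W\prod_{y\in Y}e_y\Big).\tag{1}$$

An implication $\Sigma\Rightarrow\tau$ *holds exactly* in a class of polymatroids if $h(\Sigma)=0$ implies $h(\tau)=0$ for every $h$ in the class. It is *step-valid* if it holds exactly in the step functions. Equivalently, every atom with $\chi_\tau=1$ has $\chi_\sigma=1$ for some $\sigma\in\Sigma$.

Say that $(A;B|C)$ is *applicable* at $N\subseteq\Omega$ if $C\subseteq N$, $A\not\subseteq N$ and $B\not\subseteq N$. The next observation also underlies [KS22, Section 4].

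**Fact 2.1.** *Let $\Sigma\Rightarrow\tau$ be step-valid, where $\tau=(X;Y|Z)$, and let $N\supseteq Z$. Then $\chi_\tau\bar e_N=0$, or some $\sigma\in\Sigma$ is applicable at $N$.*

*Proof.* If $X\subseteq N$ or $Y\subseteq N$, then $\chi_\tau\bar e_N=0$. Otherwise the atom $\Omega\setminus N$ has $\chi_\tau=1$, and so it has $\chi_\sigma=1$ for some $\sigma\in\Sigma$. ∎

## 3 Definition of the Positivity Problem

**Definition 3.1.** Let $k\ge2$. A function $h$ with $h(\emptyset)=0$ is *$k$-positive* if $I_h(Y|W)\ge0$ whenever $1\le|Y|\le k$. These functions form the cone $\mathcal P_n^k$.

We have
$$\Gamma_n=\mathcal P_n^2\supseteq\mathcal P_n^3\supseteq\dots\supseteq\mathcal P_n^n=\mathcal P_n.$$
The sum (1) for $I_h(Y|W)$ includes the atom $Y$. So arbitrary weights on the atoms of size greater than $k$ extend to a $k$-positive function, by putting enough mass on the smaller atoms.

We work with the dual description. Let $D_j$ be the set of nonnegative combinations of products $\bar e_W e_{S_1}\cdots e_{S_i}$ with $0\le i\le j$. Note that $D_iD_j\subseteq D_{i+j}$.

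**Lemma 3.2.** *A function $h$ is $k$-positive iff $\mu(f)\ge0$ for all $f\in D_k$.*

*Proof.* One direction is (1). For the other, if $S=\{s_1,\dots,s_p\}$ then $e_S=\sum_i e_{s_i}\bar e_{\{s_1,\dots,s_{i-1}\}}$. Also $1=e_\Omega$, $e_y^2=e_y$, and $e_y\bar e_W=0$ for $y\in W$. Hence $D_k$ is generated by the products in (1) with $1\le|Y|\le k$. ∎

**Definition 3.3.** For $k\ge3$, the *factor* of a step-valid implication at order $k$ is the least $\lambda\ge 0$ such that $h(\tau)\le\lambda h(\Sigma)$ for all $h\in\mathcal P_n^k$. Let $\lambda(n,k)$ be the largest factor among implications on $n$ variables. Let $\lambda_{\rm emb}(m,k)$ be the supremum among implications with at most $m$ embedded antecedents, on any number of variables.

Both quantities are at least 1 and nonincreasing in $k$. Both are nondecreasing in their first argument, since one can always add a constant variable.

## 4 Order Three: A Singly Exponential Bound

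**Theorem 4.1.** *Let $\Sigma\Rightarrow\tau$ be step-valid, with $m$ embedded antecedents. Then $h(\tau)\le2^{\min(m,n)}h(\Sigma)$ for all $h\in\mathcal P_n^3$.*

We first record the two consequences mentioned in the introduction.

**Corollary 4.2.** *For $k\ge3$, an implication holds exactly in $\mathcal P_n^k$ iff it is step-valid. If, in addition, its antecedents are FDs and MVDs, then it relaxes with factor 1 in $\mathcal P_n^k$.*

In a 3-positive function, a CI that holds keeps holding when its conditioning set grows. The first assertion is therefore close to the characterization of stable independence by Niepert, Van Gucht and Gyssens [NVG10]. The second assertion fails at order 2.

**Example 4.3.** Let $\Omega=\{a,b,c,d\}$. Let $\Sigma$ consist of $(ab;cd|\emptyset)$, $(ac;bd|\emptyset)$, and the four FDs $\Omega\setminus\{v\}\to v$. Let $\tau$ be $\emptyset\to\Omega$. The FDs cover the singleton atoms, and any two variables are separated by one of the MVDs, so the implication is step-valid. Four uniform bits with even parity have $h(S)=\min(|S|,3)$. This gives $h(\Sigma)=2$ and $h(\tau)=3$.

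This example contradicts item (2) of [KS22, Theorem 4.1], as stated for FDs with several attributes on the right. We do not use that theorem.

### 4.1 Proof of Theorem 4.1

Let $\tau=(X;Y|Z)$. We build a tree of sets with root $Z$. A node $N$ is a leaf if $\chi_\tau\bar e_N=0$. Otherwise, Fact 2.1 lets us label it by an applicable $\sigma=(A;B|C)\in\Sigma$. Its children are $NA$ and $NB$, or just $NA$ if $\sigma$ is a conditional. The depth is at most $n$, and no label occurs twice on a path.

We have $1=e_Ae_B+\bar e_A+\bar e_B-\bar e_{AB}$, and for a conditional we use $1=e_A+\bar e_A$. Multiply by $\chi_\tau\bar e_N$ and apply $\mu$. Both $\chi_\tau\bar e_{NAB}$ and
$$\chi_\sigma\bar e_N(1-\chi_\tau)=\chi_\sigma\bar e_N(\bar e_X+e_X\bar e_Y)$$
lie in $D_3$. Therefore
$$\mu(\chi_\tau\bar e_N)\le\mu(\chi_\sigma\bar e_N)+\sum_{N'\text{ child of }N}\mu(\chi_\tau\bar e_{N'}).$$
Call $\mu(\chi_\sigma\bar e_N)$ the *charge* of the node. It lies between $0$ and $h(\sigma)$, because $\chi_\sigma e_N\in D_3$. Summing over the tree, $h(\tau)$ is at most the total charge. There are fewer than $2^n$ internal nodes, which proves the bound $2^n$.

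For the bound $2^m$, we claim that
$$NN'=\Omega\quad\text{implies}\quad\mu(\chi_\sigma\bar e_N)+\mu(\chi_\sigma\bar e_{N'})\le\mu(\chi_\sigma\bar e_{N\cap N'}).\tag{2}$$
Put $M=N\cap N'$, $S=N\setminus M$ and $S'=N'\setminus M$. Since $\bar e_\Omega=0$, we have $\bar e_M-\bar e_N-\bar e_{N'}=\bar e_Me_Se_{S'}$. Moreover,
$$e_A\bar e_Me_Se_{S'}=\bar e_M\big(e_{A\cap S}\,e_{S'}+\bar e_{A\cap S}\,e_{A\cap S'}\,e_S\big)\in D_2.$$
Multiplying by $e_B\bar e_C$ gives an element of $D_3$, which proves (2).

Now choose one side of each embedded antecedent, and keep only the corresponding child at every node with that label. The $2^m$ choices give subtrees that together contain every node. Within one subtree, two nodes with the same label $\sigma$ branch apart at a saturated antecedent, so their union is $\Omega$. If sets $N_1,\dots,N_p$ have pairwise union $\Omega$, then $(N_1\cap\dots\cap N_i)\cup N_{i+1}=\Omega$. By repeated use of (2), the nodes of the subtree labelled $\sigma$ have total charge at most $h(\sigma)$. Summing over the labels and the subtrees completes the proof. ∎

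## 5 Above the Threshold: Factor One

**Theorem 5.1.** *Let $\Sigma\Rightarrow\tau$ be step-valid, with $m$ embedded antecedents. Then $h(\tau)\le h(\Sigma)$ for all $h\in\mathcal P_n^k$, provided that*

1. *$k\ge n/4+3$, or*
2. *$k\ge m/2+4$.*

The loss in Theorem 4.1 comes from the overlap $\bar e_{AB}$ between the two children of a node. We will remove the overlap while introducing as few factors $e_S$ as possible.

Fix $\tau=(X;Y|Z)$ and $h\in\mathcal P_n^k$, with $k\ge3$. Call a function $u$ on atoms *resolved* if:

- $u=u\bar e_Z$ and $uD_2\subseteq D_k$;
- either $\chi_\tau u=0$, or $\chi_\sigma u=u$ for some $\sigma\in\Sigma$.

**Lemma 5.2.** *If $f$ is a nonnegative combination of resolved functions, then $\mu(\chi_\tau f)\le\mu(\chi_\Sigma f)$. In particular, if $\bar e_Z$ is such a combination, then $h(\tau)\le h(\Sigma)$.*

*Proof.* Let $u$ be resolved. Every $\mu(\chi_\sigma u)$ is nonnegative, which settles the case $\chi_\tau u=0$. In the other case, $u(1-\chi_\tau)=u(\bar e_X+e_X\bar e_Y)\in D_k$, so
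$$\mu(\chi_\tau u)\le\mu(u)=\mu(\chi_\sigma u)\le\mu(\chi_\Sigma u).$$
For the last assertion, use $\chi_\tau\bar e_Z=\chi_\tau$ and $\chi_\Sigma e_Z\in D_3$. ∎

### 5.1 Proof of Theorem 5.1, Item 1

The function $1-\theta\bar e_v$ interpolates between $1$ and $e_v$. The key point is that it uses up only $\theta$ units of order. The proof adapts pipage rounding [AS04].

**Lemma 5.3.** *Let $\theta\in[0,1]^\Omega$ satisfy $\sum_v\theta_v\le k$, where $k$ is an integer. Then $w_\theta=\prod_v(1-\theta_v\bar e_v)$ lies in $D_k$.*

*Proof.* We use induction on the number of coordinates in $(0,1)$. If there are none, then $w_\theta$ is a product of at most $k$ functions $e_v$. If there is exactly one, say $a$, then at most $k-1$ coordinates equal 1, and we use $1-\theta_a\bar e_a=(1-\theta_a)+\theta_ae_a$.

Otherwise, take two fractional coordinates $a,b$. Vary them within $[0,1]^2$, keeping their sum and all other coordinates fixed. Write $\theta=p\theta'+(1-p)\theta''$, where $\theta'$ and $\theta''$ are the endpoints of this segment. Let $\theta^\circ$ be $\theta$ with the coordinates $a,b$ set to 0. Then
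$$w_\theta=p\,w_{\theta'}+(1-p)\,w_{\theta''}+\gamma\,\bar e_a\bar e_b\,w_{\theta^\circ},\qquad\gamma=\theta_a\theta_b-p\,\theta'_a\theta'_b-(1-p)\,\theta''_a\theta''_b.$$
The product of the two coordinates is concave along the segment, so $\gamma\ge0$. The induction hypothesis applies to $\theta'$, $\theta''$ and $\theta^\circ$. ∎

For an integer $d\ge0$, let $g_d(v)=e_v+2^{-d}\bar e_v$. Then
$$g_d(v)g_1(v)=g_{d+1}(v),\qquad g_d(v)e_v=e_v,\qquad g_d(v)\bar e_v=2^{-d}\bar e_v.$$
Consider the functions
$$u=c\,\bar e_N\prod_{v\notin N}g_{d_v}(v),\qquad c>0,\quad N\supseteq Z,\quad\sum_{v\notin N}d_v\le|N|.\tag{3}$$

We claim that $uD_4\subseteq D_k$. It suffices to multiply $u$ by at most four functions $e_v$ with $v\notin N$. We have $g_d(v)=1-(1-2^{-d})\bar e_v$, and
$$1-2^{-d}\le\frac{d+1}4\qquad\text{for every integer }d\ge0.$$
Multiplying by $e_v$ changes the coefficient at $v$ to 1, which is at most $(d_v+1)/4+3/4$. So the product is $c\,\bar e_Nw_\theta$, where
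$$\sum_v\theta_v\le\sum_{v\notin N}\frac{d_v+1}4+3\le\frac n4+3\le k.$$
Lemma 5.3 proves the claim.

We now show, by induction on $|\Omega\setminus N|$, that every function (3) is a sum of resolved functions. If $\chi_\tau\bar e_N=0$, then $u$ itself is resolved. Otherwise, take an applicable $\sigma=(A;B|C)$, and choose $a\in A\setminus N$ and $b\in B\setminus N$. If $a=b$, write $u=ue_a+u\bar e_a$. If $a\ne b$, write
$$u=u\,e_ae_b+u\,\bar e_a\,g_1(b)+u\,\bar e_b\,g_1(a).$$
This identity gives half of the overlap $\bar e_a\bar e_b$ to each of the last two terms.

In both cases the first summand is resolved, by the claim and because $\chi_\sigma=1$ on its support. The other summands have the form (3), since $|N|$ grows by one and $\sum d_v$ grows by at most one. Finally, $\bar e_Z$ has the form (3), so Lemma 5.2 applies. ∎

### 5.2 Proof of Theorem 5.1, Item 2

Let $\sigma_i=(A_i;B_i|C_i)$, for $1\le i\le m$, be the embedded antecedents, and put $z_i=\bar e_{A_iB_i}$. A *pattern* is a product $\pi=\prod_{i=1}^m\pi_i$ with $\pi_i\in\{1-z_i,\ z_i,\ 1+z_i\}$. Its *cost* is the number of factors $1-z_i$. The next lemma does not assume $k\ge m/2+4$, and we use it again in Section 6.

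**Lemma 5.4.** *If the pattern $\pi$ has cost at most $k-4$, then $\bar e_Z\pi$ is a sum of resolved functions.*

*Proof.* Consider the functions $u=\bar e_N\prod_i\rho_i$ with $N\supseteq Z$ that satisfy two conditions:

- each $\rho_i$ is one of $1+z_i$, $1-z_i$, $1$, $e_{A_i}$, $e_{B_i}$, and the last three are allowed only if $A_i\subseteq N$ or $B_i\subseteq N$;
- at most $k-4$ factors have the form $1-z_i$, $e_{A_i}$ or $e_{B_i}$.

Absorbing its factors $z_i$ into $\bar e_N$ puts $\bar e_Z\pi$ in this form. Since $1+z_i\in D_0$ and $1-z_i=e_{A_iB_i}\in D_1$, every such $u$ lies in $D_{k-4}$.

We use induction on $|\Omega\setminus N|$. If $\chi_\tau\bar e_N=0$, then $u$ is resolved. Otherwise, take an applicable $\sigma=(A;B|C)$. If $\sigma$ is a conditional, write $u=ue_A+u\bar e_A$. If $\sigma$ is saturated, then $\bar e_{NAB}=0$, so $u=ue_Ae_B+u\bar e_A+u\bar e_B$. If $\sigma=\sigma_i$, then $\rho_i=1\pm z_i$, and we expand that factor using
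$$1+z_i=e_Ae_B+\bar e_A+\bar e_B,\qquad1-z_i=e_Ae_B+\bar e_Ae_B+\bar e_Be_A.$$

In each case the first summand lies in $D_{k-2}$ and is supported where $\chi_\sigma=1$, so it is resolved. The other summands satisfy the two conditions with a larger $N$. ∎

To finish the proof, group the indices into pairs. For each pair $\{i,j\}$,
$$1=\tfrac12(1-z_i)(1+z_j)+\tfrac12(1+z_i)(1-z_j)+z_iz_j.$$
For an unpaired index, $1=(1-z_i)+z_i$. The product of these identities expresses 1 as a nonnegative combination of patterns of cost at most $\lceil m/2\rceil\le k-4$. Lemmas 5.4 and 5.2 give the result. ∎

## 6 Below the Threshold: Exponential Factors

We prove an upper bound and a lower bound. They agree in the exponent on an interval below the threshold $m/2$.

**Theorem 6.1.** *For $5\le k\le m+4$,*
$$\lambda_{\rm emb}(m,k)\le1+2^{m-1}\Big/\binom{m-1}{k-5}.$$

For $0\le\kappa<1/2$, define
$$E(\kappa)=\max_{0\le q\le\sqrt2-1}\big(\kappa\log(1-q)+(1-\kappa)\log(1+q)\big).$$
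The maximum is attained at $q=\min(1-2\kappa,\sqrt2-1)$ and is positive. Explicitly,
$$E(\kappa)=\begin{cases}\tfrac12-\kappa\log(1+\sqrt2)&\text{if }\kappa\le1-1/\sqrt2,\\[2pt] 1-H(\kappa)&\text{if }\kappa\ge1-1/\sqrt2.\end{cases}$$

**Theorem 6.2.** *Let $k=k(m)\ge3$ satisfy $k/m\to\kappa<1/2$. Then both $\lambda_{\rm emb}(m,k)$ and $\lambda(2m+1,k)$ are at least $2^{(E(\kappa)-o(1))m}$. The bound is witnessed by implications whose antecedents are FDs and marginal independences between two single variables, and whose consequent is an FD $\emptyset\to t$.*

Together with Theorem 4.1 and monotonicity, these give the following.

**Corollary 6.3.**

1. *For fixed $\varepsilon>0$ and $3\le k\le(1/4-\varepsilon)n$, we have $\lambda(n,k)=2^{\Theta(n)}$.*
2. *If $k/m\to\kappa\in[1-1/\sqrt2,\,1/2]$, then $\lambda_{\rm emb}(m,k)=2^{(1-H(\kappa)+o(1))m}$.*

### 6.1 Proof of Theorem 6.1

We use the notation of Section 5.2. If there are fewer than $m$ embedded antecedents, put $z_i=0$ for the missing indices. Let $j=k-4$, $M=m-j$ and $K=2^{m-1}/\binom{m-1}{j-1}$.

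It suffices to find a nonnegative combination $f$ of patterns of cost at most $j$ such that
$$f-1\in D_j\qquad\text{and}\qquad K+1-f\in D_j.\tag{4}$$
Indeed, (4) and Lemmas 5.2 and 5.4 then give
$$h(\tau)\le\mu(\chi_\tau\bar e_Zf)\le\mu(\chi_\Sigma\bar e_Zf)\le(K+1)\,\mu(\chi_\Sigma\bar e_Z)\le(K+1)\,h(\Sigma).$$

Define a linear map $\Phi$ on polynomials in $q$ of degree at most $m$, by letting $\Phi(q^b)$ be the average of the products of $b$ of the $z_i$ with distinct indices. If $p_1,\dots,p_m$ are affine, then $\Phi(\prod_ip_i(q))$ is the average of $\prod_ip_i(z_{s(i)})$ over all permutations $s$. Hence, for $a\le j$ and $a+b\le m$:

- $\Phi\big((1-q)^aq^b\big)$ lies in $D_j$;
- $\Phi\big((1-q)^aq^b(1+q)^{m-a-b}\big)$ is an average of patterns of cost $a$.

Consider $m$ independent trials with failure probability $q$. Classifying the outcomes by the time of the $j$-th success gives the polynomial identity
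$$1=(1-q)^j\sum_{b=0}^Mc_bq^b+R(q),\tag{5}$$
where $c_b=\binom{j+b-1}b$ and $R(q)=\sum_{a<j}\binom ma(1-q)^aq^{m-a}$.

Let $\xi$ have the Beta distribution with parameters $j$ and $M+1$, and put $\theta=\xi/(1-\xi)$. For $0\le b\le M$, the Beta integral gives
$$\mathbb E\,\theta^b=\frac{(j+b-1)!\,(M-b)!}{(j-1)!\,M!}=\frac{c_b}{\binom Mb}=\frac{\binom{m-1}{j-1}}{\binom{m-1}{j+b-1}}\ge\frac1K.\tag{6}$$
So the sum in (5) equals $\mathbb E(1+\theta q)^M$. Let $\theta_*=\max(\theta,1)$, and define
$$F(q)=(1-q)^j\,\mathbb E(1+\theta_*q)^M+R(q),\qquad f=\Phi(F).$$
Since $1+\theta_*q=(1+q)+(\theta_*-1)q$, the function $f$ is a nonnegative combination of patterns of cost at most $j$.

We have $0\le\theta_*^b-\theta^b\le1$. By (5) and (6),
$$F-1=(1-q)^j\sum_{b=0}^M\gamma_bq^b\qquad\text{with}\quad0\le\gamma_b\le\binom Mb\le Kc_b.$$
Using (5) again,
$$K+1-F=(1-q)^j\sum_{b=0}^M(Kc_b-\gamma_b)q^b+KR(q).$$
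Applying $\Phi$ to these two identities proves (4). ∎

### 6.2 Proof of Theorem 6.2

We first construct an unsatisfiable system of constraints, together with a signed density that almost behaves like a distribution on solutions. Such objects are related to the pseudo-measures that bound coefficients in Sherali–Adams refutations [dRPR24]. The use of linear equations over a large field, with each unknown encoded by many bits, is borrowed from Beck and Impagliazzo [BI13]. We need a specific error term, so we give a full proof.

For a partial assignment $\rho$ of $|\rho|$ Boolean coordinates, $\mathbb E_\rho$ denotes the uniform average over its completions.

**Lemma 6.4.** *For every $\eta\in(0,1)$ there are integers $w\ge5$, $r$ and $C$ such that the following holds for all large multiples $m$ of $r$. There are $w$ constraints on $\{0,1\}^m$ with no common solution, the $j$-th depending on a set $V_j$ of at most $\eta m$ coordinates. There is also a function $\nu:\{0,1\}^m\to\mathbb Z$, with $|\nu|\le C$, such that:*

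*(a) $\mathbb E\,\nu\ge1/2$;*

*(b) $\mathbb E_\rho\nu\ge-2^{2\eta m}\,2^{-(m-|\rho|)/2}$ for every $\rho$;*

*(c) $\mathbb E_\rho\nu\le2^{2\eta m}\,2^{-(m-|\rho|)/2}$ if $\rho$ is an assignment to $V_j$ that violates the $j$-th constraint.*

*Proof.* Let $\mathbb F$ be a finite field of characteristic 2 and size $Q\ge2/\eta$, and let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Choose $d$ with $(5/8)^d\le\eta/2$, and then $w\ge\max(5,2d/\eta)$. Let $\mathbf u_1,\dots,\mathbf u_w$ be the standard basis of $\mathbb F^w$, and let $|y|$ denote Hamming weight. Call $y\in\mathbb F^w$ *light* if $|y|<w/4$, and *heavy* if $w/4\le|y|\le w/2$.

*The linear system.* Let $G$ be the matrix with one column $\sum_{i=1}^d\gamma_i(\mathbf u_{a_i}+\mathbf u_{b_i})$ for each sequence of $d$ triples $(a_i,b_i,\gamma_i)\in\{1,\dots,w\}^2\times\mathbb F$. It has $r=(w^2Q)^d$ columns, and three properties.

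- Each row has at most $(2d/w)r\le\eta r$ nonzero entries.
- We have $yG=0$ iff all coordinates of $y$ are equal.
- If $y$ is heavy, then $yG$ has at most $\eta r$ zero entries.

For the last property, choose a column at random. The events $y_{a_i}\ne y_{b_i}$ are independent, and each has probability at least $3/8$. If one of them occurs, the entry of $yG$ is uniform over the choice of the $\gamma_i$. So the entry vanishes with probability at most $(5/8)^d+1/Q\le\eta$.

*The encoding.* Let $m=rL$ and $\beta=2\sqrt L$. For large $L$ there is a map $g:\{0,1\}^L\to\mathbb F$ such that
$$|\mathbb E_\rho\,\psi(a\,g)|\le\beta\,2^{-(L-|\rho|)/2}\tag{7}$$
for all $a\ne0$ and all partial assignments $\rho$ of its $L$ inputs. Indeed, by Hoeffding's inequality a random $g$ violates a given condition with probability at most $2\exp(-2L)$, and there are fewer than $Q3^L$ conditions.

Split $x\in\{0,1\}^m$ into blocks $x^1,\dots,x^r$ of length $L$, and put
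$$s(x)=G\,\big(g(x^1),\dots,g(x^r)\big)^{\mathsf T}+\mathbf u_1.$$
The $j$-th constraint is $s_j(x)=0$, and $V_j$ is the union of the blocks at which row $j$ is nonzero. The coordinates of $s(x)$ sum to 1, so there is no common solution.

*The density.* Define
$$\psi_y(x)=\psi(y\cdot s(x))=\psi(y_1)\prod_{i=1}^r\psi\big((yG)_i\,g(x^i)\big),\qquad\nu=\sum_{|y|\le w/2}\psi_y.$$
Then $|\nu|\le C=Q^w$. The average of $\psi_y$ over a subcube factors over the blocks. Every nonzero $y$ in the sum has $yG\neq0$, so $|\mathbb E\psi_y|\le\beta2^{-L/2}$ by (7). Since $\psi_0=1$, this proves (a) for large $L$.

For a heavy $y$, the blocks with $(yG)_i=0$ contain at most $\eta m$ coordinates. Hence (7) gives
$$\sum_{y\text{ heavy}}|\mathbb E_\rho\psi_y|\le\Delta(\rho),\qquad\text{where }\ \Delta(\rho)=Q^w\beta^r\,2^{-(m-|\rho|-\eta m)/2}.\tag{8}$$
Note that $Q^w\beta^r\le2^{\eta m}$ for large $L$.

Say that $\rho$ is *refuted* if $\psi_{y_0}=-1$ on all completions of $\rho$, for some light $y_0$. On these completions, the terms of $\nu$ indexed by $y$ and $y+y_0$ cancel whenever both are present. Every light $y$ has $|y+y_0|<w/2$, so only heavy terms survive. Thus
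$$|\mathbb E_\rho\nu|\le\Delta(\rho)\qquad\text{if $\rho$ is refuted.}\tag{9}$$
In case (c), $s_j$ is a nonzero constant on the completions of $\rho$. So $\rho$ is refuted by a suitable multiple of $\mathbf u_j$, which is light because $w\ge5$. This proves (c).

For (b), extend $\rho$ to $\rho'$ by completing every block that has fewer than $\eta L$ free coordinates. Then $|\rho'|\le|\rho|+\eta m$, so $\Delta(\rho')\le2^{2\eta m}2^{-(m-|\rho|)/2}$. Since $\mathbb E_\rho\nu$ is an average over such extensions, it suffices to prove $\mathbb E_{\rho'}\nu\ge-\Delta(\rho')$.

By (9), we may assume that $\rho'$ is not refuted. Let $y$ be light. If $yG$ vanishes at every incomplete block, then $\psi_y$ is constant on the completions of $\rho'$, and the constant must be 1. Otherwise (7) gives $|\mathbb E_{\rho'}\psi_y|\le\beta2^{-\eta L/2}$. The light terms include $\psi_0$, so they contribute at least $1-Q^w\beta2^{-\eta L/2}\ge0$. The heavy terms are bounded by (8). ∎

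**The implication.** Fix $\eta$, and let $m$ be as in Lemma 6.4. The variables are $t$ and $X_i^0,X_i^1$ for $1\le i\le m$. For $\alpha\in\{0,1,*\}^m$ and a partial assignment $\rho$, let
$$P_\alpha=\{X_i^{\alpha_i}:\alpha_i\ne*\},\qquad N_\rho=\{X_i^{1-\rho_i}:i\in\operatorname{dom}\rho\}.$$
Then $P_\alpha\cap N_\rho=\emptyset$ iff $\alpha_i\in\{\rho_i,*\}$ for all $i\in\operatorname{dom}\rho$. Let $\tau$ be $\emptyset\to t$, and let $\Sigma$ consist of:

- $(X_i^0;X_i^1|\emptyset)$ for every $i$;
- $N_\rho\to t$ for every $j$ and every assignment $\rho$ to $V_j$ that violates the $j$-th constraint.

This implication is step-valid. Take an atom $T\ni t$ that contains no pair $\{X_i^0,X_i^1\}$. Then $T\subseteq P_x\cup\{t\}$ for some $x\in\{0,1\}^m$. This $x$ violates a constraint, and the corresponding FD covers $T$.

**The polymatroid.** Let $k\le m$, and fix a rational $q\in(0,\sqrt2-1)$. Put $J=(1-q)^k(1+q)^{m-k}$, and choose a rational $\delta$ with
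$$2^{2\eta m}\le\delta J\le2^{2\eta m+1}.$$
Let $p$ be the product distribution on $\{0,1,*\}^m$ in which $*$ has probability $q$ and each bit has probability $(1-q)/2$. Let $h$ have the I-measure
$$\mu=2^{-m}\sum_{x\in\{0,1\}^m}\nu(x)\,[P_x\cup\{t\}]\;+\;\delta\sum_\alpha p(\alpha)\,[P_\alpha\cup\{t\}].\tag{10}$$

We check that $h$ is $k$-positive. Evaluate a product from (1), with $|Y|\le k$, at the atoms $P_\alpha\cup\{t\}$. As a function of $\alpha$, it is zero or the indicator of a product set. Each factor of this set is $\{0,1,*\}$, $\{*\}$, $\{c,*\}$ or $\{c\}$ for a bit $c$. The number $a$ of factors of the last type is at most $k$.

If some factor is $\{*\}$, then only the second sum in (10) contributes, and it is nonnegative. Otherwise, the bits $c$ define a partial assignment $\rho$, say of size $\ell$, and the measure of the product is
$$2^{-\ell}\Big(\mathbb E_\rho\nu+\delta(1-q)^a(1+q)^{\ell-a}\Big).\tag{11}$$
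Since $a\le k$ and $1+q\le\sqrt2$,
$$(1-q)^a(1+q)^{\ell-a}\ge\Big(\frac{1-q}{1+q}\Big)^k(1+q)^{\ell}\ge J\,2^{-(m-\ell)/2}.$$
By Lemma 6.4(b) and the choice of $\delta$, the expression (11) is nonnegative.

**The errors.** By Lemma 6.4(a), $h(\tau)\ge1/2$. The marginal independences hold exactly. The error of $N_\rho\to t$ is (11) with $a=0$. By Lemma 6.4(c), it is at most $2^{2\eta m}2^{-m/2}+\delta$, and this is at most $2\delta$ because $J\le2^{m/2}$. There are at most $w2^{\eta m}$ FDs. Therefore
$$h(\tau)\ge\tfrac12,\qquad h(\Sigma)\le\frac{4w\,2^{3\eta m}}{(1-q)^k(1+q)^{m-k}}.\tag{12}$$

For general $m$, use the largest multiple of $r$ not exceeding $m$. When $k/m\to\kappa$, (12) gives a factor of at least $2^{(c-o(1))m}$, where
$$c=\kappa\log(1-q)+(1-\kappa)\log(1+q)-3\eta.$$
Letting $\eta$ tend to 0 and $q$ tend to the maximizer proves Theorem 6.2. ∎

## 7 Entropies of Relations: The Same Threshold

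We do not know whether the polymatroid (10) is entropic. One might therefore hope that non-Shannon inequalities lower the threshold for actual data. To first order, they do not.

**Theorem 7.1.** *For every $\kappa\in(0,1/4)$ there is a $c>0$ such that the following holds for all large $n$. There are a step-valid implication $\Sigma\Rightarrow\tau$ and a relation on $n$ attributes whose entropy $h$ is $\lfloor\kappa n\rfloor$-positive and satisfies $h(\tau)>(1+c)\,h(\Sigma)$.*

Combining this with Theorem 5.1 gives:

**Corollary 7.2.** *The least $k\ge 3$ for which every step-valid implication relaxes with factor 1, on all $n$-attribute relations with $k$-positive entropy, is $(1/4+o(1))n$.*

The idea is to add atoms that contribute equally to $h(\tau)$ and $h(\Sigma)$. Each negative atom, combined with some of the new atoms, then becomes the entropy of a product of Reed–Solomon codes.

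*Proof of Theorem 7.1.* Let $k=\lfloor\kappa n\rfloor$. Since $E(2\kappa)>0$, we can fix $q$ and $\eta$ in Section 6.2 so that
$$2\kappa\log(1-q)+(1-2\kappa)\log(1+q)>3\eta.$$
Let $m$ be the largest multiple of $r$ with $2m+w\le n$. Then $k/m\to2\kappa$, so the bound on $h(\Sigma)$ in (12) is less than $1/4$ for large $n$. We use $2m+w$ attributes and make the others constant.

*The implication.* Replace $t$ by a set $U=\{t_1,\dots,t_w\}$, with indices modulo $w$, and let $\tau$ be $\emptyset\to U$. Call the pairs $\{t_{j-2},t_j\}$ *special*. Since $w\ge5$, they are distinct, and none consists of consecutive elements. The antecedents are:

1. $(X_i^0;X_i^1|\emptyset)$ for every $i$.
2. $U\setminus\{t_j\}\to t_j$ for every $j$.
3. One CI $(t_i;t_j|t_{j+1})$ for each non-special pair, ordered so that $i\ne j+1$.
4. For every $j$ and every assignment $\rho$ to $V_j$: the CI $(t_{j-2};t_j|N_\rho)$ if $\rho$ violates the $j$-th constraint, and $(t_{j-2};t_j|N_\rho t_{j+1})$ otherwise.

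To check step-validity, take an atom $T$ that meets $U$ and is not covered by type 1. Choose $x\in\{0,1\}^m$ such that $P_x$ contains every variable $X_i^b$ of $T$, and put $S=T\cap U$.

- If $S=U$, a constraint violated by $x$ supplies a covering CI of type 4.
- If $|S|=1$, then $T$ is covered by type 2.
- If $S\neq U$ contains two consecutive elements, there is a $j$ with $t_{j-1},t_j\in S$ and $t_{j+1}\notin S$. Then $T$ is covered by type 3.
- Otherwise $|S|\ge2$ and $S$ has no consecutive elements. Any pair in $S$ supplies a covering CI of type 3, or of type 4 with $\rho$ the restriction of $x$.

*The polymatroid.* Let $\mu_1$ be (10) with $U$ in place of $\{t\}$. It is $k$-positive by the same argument. On its atoms, the only antecedents that do not vanish are the violating ones of type 4, and these agree with the former FDs. So $\mu_1(\chi_\tau)\ge1/2$ and $\mu_1(\chi_\Sigma)<1/4$. Put
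$$\mu_2=\mu_1+2^{-m}\sum_{x\in\{0,1\}^m}|\nu(x)|\sum_{i<j}\,[P_x\cup\{t_i,t_j\}].$$
We have added a nonnegative measure, so $\mu_2$ is $k$-positive.

Each added atom has $\chi_\tau=1$ and $\chi_\Sigma=1$. Indeed, it can be covered only by a CI belonging to its own pair, and for a special pair exactly one $\rho$ agrees with $x$. The added mass $a$ is at most $w^2C$, and
$$\mu_2(\chi_\tau)\ge\tfrac12+a,\qquad\mu_2(\chi_\Sigma)<\tfrac14+a.$$
This gives the required inequality with $c=1/(1+4w^2C)$.

*The relation.* Let
$$\zeta_x=\sum_{i<j}[P_x\cup\{t_i,t_j\}]-[P_x\cup U].$$
Since $\nu+|\nu|\ge0$, the measure $\mu_2$ is a nonnegative rational combination of unit masses and of the measures $\zeta_x$.

Fix a finite field with at least $w$ elements, and measure entropy in units of the logarithm of its size. A unit mass $[T]$ is realized by giving one uniform field element to all attributes in $T$.

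For $\zeta_x$, we have $\zeta_x(e_S)=\binom w2-1$ if $S$ meets $P_x$. Otherwise, with $\ell=|S\cap U|$,
$$\zeta_x(e_S)=\binom w2-\binom{w-\ell}2-\min(\ell,1)=\sum_{d=2}^{w-1}\min(\ell,d).$$
For $d=2,\dots,w-1$, choose independently a uniform polynomial of degree less than $d$. Fix $w$ distinct field elements, and give $t_j$ the values of all these polynomials at the $j$-th one. Give each attribute of $P_x$ all the polynomials, and make the other attributes constant. The resulting entropy function is $S\mapsto\zeta_x(e_S)$.

Clearing denominators and taking independent copies realizes a positive multiple of $\mu_2$. The joint distribution is a linear image of a uniform vector, so it is uniform on its support. That support is the required relation. ∎

## 8 Discussion and Future Work

**The Factor for Relations.** Theorem 7.1 locates the threshold for relations, but it only separates the factor from 1 by a constant. We do not know whether the factor is unbounded for 3-positive entropic functions.

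**The Remaining Exponents.** For $\kappa<1-1/\sqrt2$, the exponent of $\lambda_{\rm emb}$ lies between $1/2-\kappa\log(1+\sqrt2)$ and $1-H(\kappa)$. Our lower bound is limited by the square-root cancellation in (7). The exact exponent of $\lambda(n,k)$ is also open, as is the question of whether the threshold for the factor 1 is $n/4+O(1)$.

**Higher-Order Constraints.** The 1-relaxation of [KS22] over $\mathcal P_n$ also covers constraints $I_h(Y|W)=0$ with $|Y|>2$, which correspond to differential constraints in market basket analysis. Our constant $1/4$ comes from sharing an overlap between two branches. It remains to find the threshold when $|Y|\le d$, for each fixed $d\ge3$.
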